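# Sharp Query Budgets for Rumor Source Detection with Untruthful Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A snapshot of a rumor on a regular tree does not identify its source, and the users who could help may lie. Choi, Moon, Woo, Son, Shin and Yi asked how many questions are needed to find the source with probability $1-\delta$, under (a) simple *batch* querying and (b) *interactive* querying with direction. We determine both optimal budgets up to a factor $1+o(1)$ as $\delta\to0$. With $L=\log(1/\delta)$, the batch budget is asymptotic to an explicit constant times $\sqrt L\,e^{2\sqrt{aL}}$, where $a=1-\frac{\log(d-1)}{d-2}$ and $d$ is the degree. The interactive budget is $L/B+O(L^{2/3})$, where $B$ is the Bhattacharyya distance between the answer distributions for two different parents. The lower bounds hold for all strategies. In particular, the interactive budget of order $L/\log L$ stated in earlier work is not achievable.

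## I. Introduction

The origin of a rumor, an infection or a computer virus is hard to recover from the set of nodes it has reached. On a regular tree, even the maximum-likelihood estimator of Shah and Zaman [4] misses the source of a large diffusion most of the time. Choi *et al.* [1] therefore allowed the detector to put $K$ questions to users who may answer untruthfully. In batch querying, identity questions ("Are you the source?") are all fixed in advance. In interactive querying, the detector works sequentially and may also ask direction questions ("Who told you?").

Write $L=\log(1/\delta)$. The two main theorems of [1] state that detection probability $1-\delta$ is reached with a batch budget of order $\delta^{-1}/\log L$ and with an interactive budget of order $L/\log L$. We find the optimal budgets, including their leading constants. Our contributions are as follows.

- ***Simple batch querying.*** If answers are truthful with probability $p\in(1/2,1)$, the optimal budget is
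$$(1+o(1))\,\frac{\kappa\,e^{2a}}{a\sqrt{2(d-2)}}\,\sqrt L\,e^{2\sqrt{aL}},$$
where $\kappa=\kappa(d,p)$ is an explicit one-dimensional integral (Theorem 1). The upper bound uses a repetition count that varies from node to node.

- ***Interactive querying with direction.*** If direction answers are truthful with probability $q\in(1/d,1)$, the optimal budget is
$$\frac LB+O(L^{2/3}),\qquad B=-\log\Big(1-\Big(\sqrt q-\sqrt{\tfrac{1-q}{d-1}}\Big)^2\Big)$$
(Theorem 2). Hence Theorem 2 of [1] fails for every $q<1$ once $\delta$ is small.

***Related work.*** The follow-up papers [2], [3] allow lies in both kinds of questions. They give sufficient budgets of order $\delta^{-1}/\log L$ without adaptivity and $L^2/\log L$ with it. Their lower bounds do not match these and concern restricted classes of strategies.

Without querying, confidence sets for the source were constructed in [5], [6], and the optimal ones were characterized in [8]. Addario-Berry *et al.* [7] proved that the optimal size is $e^{\Theta(\sqrt L)}$. Asking every node of such a set $O(L)$ times gives a batch budget $e^{O(\sqrt L)}$. Running noisy graph search [9], [10] on it gives an interactive budget $O(L)$. These combinations are the best valid upper bounds we can extract from the literature. The first leaves the constant in the exponent open, and the second leaves the leading constant open.

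We use several known ideas. Products of subtree proportions approximate rumor centrality in [5]–[7]. Querying a weighted centroid comes from [9], and rounds that repeat a query and discard the queried element appear in [10]. Raising the posterior to a power before splitting it is a technique from coding with feedback [11], [12]. Our interactive lower bound averages log-likelihoods over hypotheses, as zero-rate converses do [13]. Lemma 4 is the binary version of the classical error exponent of orthogonal signals [14].

## II. Model and Preliminaries

### A. Model

***Rumor diffusion.*** Let $G$ be the infinite $d$-regular tree, $d\ge3$. A rumor starts at $v_1$ and crosses each edge after an independent exponential delay of mean one. The snapshot $G_N$ is the subtree of the first $N$ infected nodes. Its labels are assigned uniformly at random, so only its shape is informative. The *branches* at a node $u$ are the $d$ components of $G-u$.

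***Querying with untruthful answers.*** The querier sees $G_N$ and asks at most $K$ questions. Lies are independent across questions. The two querying types are those of [1], and we allow arbitrary strategies.

- ***Simple batch querying.*** The querier chooses integers $r_v\ge0$ with $\sum_v r_v\le K$ and asks each $v$ the identity question $r_v$ times. Each answer is correct with probability $p\in(1/2,1)$.

- ***Interactive querying with direction.*** Each question may depend on earlier answers. Identity answers are truthful. A node that has answered "no" may be asked the direction question. It names its neighbor toward $v_1$ with probability $q\in(1/d,1)$, and each other neighbor with probability $b=(1-q)/(d-1)$.

***Goal.*** Let $P_S(K)$ and $P_I(K)$ be the limits, as $N\to\infty$, of the smallest error probabilities for the two types. These limits exist by Lemma 1. We study
$$K_S(\delta)=\min\{K:P_S(K)\le\delta\},\qquad K_I(\delta)=\min\{K:P_I(K)\le\delta\}.$$
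The parameters $d,p,q$ are fixed, and $C$ denotes constants depending only on them. Logarithms are natural, and $\|X\|_k=(\mathbb E|X|^k)^{1/k}$. We set
$$\alpha=\frac1{d-2},\qquad a=1-\frac{\log(d-1)}{d-2}>0 .$$

### B. Preliminaries: Rumor Centrality

Let $T^v_u$ be the size of the subtree at $u$ when $G_N$ is rooted at $v$. The posterior probability that $v=v_1$ is proportional to the rumor centrality $R(v)=N!/\prod_uT^v_u$ [4], [8]. The maximizers of $R$ are the one or two nodes whose branches each contain at most $N/2$ infected nodes. Let $v_{RC}$ be the maximizer with the smaller label.

Root $G$ at $v_1$ and write $|u|$ for the depth of $u$. Put $x_u^N=T^{v_1}_u/N$, with $x_u^N=0$ for uninfected $u$. Then
$$\frac{R(v)}{R(v_1)}=\prod_{u\in(v_1,v]}\frac{x^N_u}{1-x^N_u},\tag{1}$$
where $(v_1,v]$ is the path from $v_1$ to $v$ without $v_1$.

We use the following result [7, Section 3.1 and Proposition 3.1]. The limits $x_u=\lim_Nx_u^N$ exist almost surely. The vectors $(x_{u'}/x_u)_{u'\text{ child of }u}$ are independent and Dirichlet$(\alpha,\dots,\alpha)$, with $d$ coordinates at the root and $d-1$ elsewhere. Define
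$$A(v)=\sum_{u\in(v_1,v]}\log\frac1{x_u},\qquad w(v)=e^{-A(v)},$$
$$M(\tau)=\#\{v:A(v)\le\tau\},\qquad Z_\gamma=\sum_vw(v)^{1/\gamma}.$$
For $\gamma\ge1$ and any real $\tau$,
$$M(\tau)\le e^{\tau/\gamma}Z_\gamma,\qquad\sum_{A(v)>\tau}w(v)\le e^{-\tau+\tau/\gamma}Z_\gamma.\tag{2}$$

For summable weights $\omega\ge0$ on $G$, the *weighted error* of a strategy is $\sum_v\omega(v)\,\mathrm{err}(v)$, where $\mathrm{err}(v)$ is its error probability when the source is $v$. Let $\mathcal E_K(\omega)$ be the infimum over strategies of the given type with budget $K$. This function is nondecreasing, homogeneous and 1-Lipschitz in $\ell^1$, and randomization does not lower it.

Lemma 1 shows that $w$ can stand in for the posterior seen from the rumor center. We therefore state our algorithms with a weight vector as input.

## III. Detection Using Simple Batch Queries

### A. Algorithm based on Weighted Repetition

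***Challenges.*** The most central nodes need order $L$ questions each. Most candidates, however, have posterior probability below $\delta$, and it would be wasteful to question them as often. Their repetition counts must still be large enough that false "yes" answers do not hide the source.

To balance these effects, define
$$J(\theta)=-\log\big(p^\theta(1-p)^{1-\theta}+p^{1-\theta}(1-p)^\theta\big),$$
$$f(\ell)=\inf_{1/2\le\theta<1}\frac{\theta\ell+2a(1-\theta)}{J(\theta)}\quad(\ell\ge0),\qquad\kappa=\int_0^\infty f(\ell)e^{-\ell}\,d\ell.\tag{3}$$
As an infimum of increasing affine functions, $f$ is nondecreasing, concave and continuous. The function $J$ is concave with $J(1)=0$. Its tangent at $1$ and the choice $\theta=1/2$ give
$$\frac{2a}{(2p-1)\log\frac p{1-p}}\le f(\ell)\le\frac{\ell+2a}{2J(1/2)}.\tag{4}$$

> **Algorithm 1: WB-Q$(\gamma,\tau)$.** *Input:* weights $w=e^{-A}$, scale $\gamma$, threshold $\tau$.
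>
> 1. The candidates are the nodes with $A(v)\le\tau$.
> 2. Ask each candidate $r_v=\lfloor\gamma f((\tau-A(v))/\gamma)\rfloor+1$ times. Let $k_v$ be its number of "yes" answers, and put $\Lambda_v=(p/(1-p))^{2k_v-r_v}$.
> 3. Return a candidate maximizing $w(v)\Lambda_v$, or any node if there is no candidate.

***Rationale.*** We will take $\gamma\approx\sqrt{L/a}$ and $\tau\approx a\gamma^2$, which gives about $e^{2a\gamma}$ candidates. In (3), the term $\theta\ell$ pays for a candidate's own weight. The term $2a(1-\theta)$ pays for the number of its rivals.

### B. Detection Performance

**Proposition 1.** *For any positive summable weights $w=e^{-A}$, the weighted error of WB-Q$(\gamma,\tau)$ is at most*
$$\sum_{A(v)>\tau}w(v)+e^{-\tau}\big(M(\tau)+e^{-2a\gamma}M(\tau)^2\big).$$

With a threshold adapted to the snapshot, this allocation is asymptotically optimal.

**Theorem 1.** *For $d\ge3$ and $1/2<p<1$, as $\delta\to0$,*
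$$K_S(\delta)=(1+o(1))\,\frac{\kappa\,e^{2a}}{a\sqrt{2(d-2)}}\,\sqrt{\log(1/\delta)}\;\exp\Big(2\sqrt{a\log(1/\delta)}\Big).$$

The proofs are in Section V. Untruthfulness enters only through $\kappa$. By (4), $\kappa$ has order $(p-1/2)^{-2}$ as $p\downarrow1/2$, so the dependence on $p-1/2$ in [1] has the right order. For $d=3$, the budget grows like $\sqrt L\,e^{1.107\ldots\sqrt L}$.

## IV. Interactive Querying with Direction

### A. Algorithm based on Tempered Centroids

***Challenges.*** With a fixed budget, errors are caused by rare runs of misleading answers. The strategy must therefore keep making progress on nodes whose posterior probability has become very small. We do this by splitting a small power of the posterior. Put
$$\Gamma=\log(q/b),\qquad e^{-B}=2\sqrt{qb}+(d-2)b=1-(\sqrt q-\sqrt b)^2.$$

> **Algorithm 2: TC-Q$(r)$.** *Input:* weights $w$, budget $K$, repetition count $r$.
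>
> Set $\gamma=r\Gamma^2/2$ and $\omega=w$. Repeat the following round $\lfloor K/(r+1)\rfloor$ times.
>
> 1. Choose a node $u$ at which each branch carries at most half of $\sum_v\omega(v)^{1/\gamma}$.
> 2. Ask $u$ the identity question. If the answer is "yes", return $u$. Otherwise set $\omega(u)=0$.
> 3. Ask $u$ the direction question $r$ times. After each answer, multiply $\omega$ by $q$ on the designated branch and by $b$ elsewhere.
>
> If no node has answered "yes", return any node.

The node in Step 1 exists when $Z_\gamma<\infty$. Start at the root and step into a branch carrying more than half of the total, as long as there is one. This walk never turns back, and it stops by summability.

### B. Detection Performance

**Proposition 2.** *If $\gamma=r\Gamma^2/2\ge1$ and $Z_\gamma<\infty$, the weighted error of TC-Q$(r)$ is at most*
$$\big(\sqrt2\,e^{-rB}\big)^{\lfloor K/(r+1)\rfloor}\,(Z_\gamma)^\gamma.$$

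**Theorem 2.** *For $d\ge3$ and $1/d<q<1$, we have $\log P_I(K)=-BK+O(K^{2/3})$ as $K\to\infty$. Consequently, as $\delta\to0$,*
$$K_I(\delta)=\frac{\log(1/\delta)}B+O\big((\log(1/\delta))^{2/3}\big).$$

For example, $d=3$ and $q=0.6$ give $1/B\approx8.82$. As $q\downarrow1/d$,
$$B\sim\frac{d^3(q-1/d)^2}{4(d-1)^2},$$
so the leading constant grows like $(q-1/d)^{-2}$. The bound stated in [1] has $(q-1/d)^{-3}$.

A direction question has $d$ possible answers, yet $B$ is the exponent of a split into only two parts. The reason is that the source may lie in a comb-shaped set, which no node divides into three substantial parts.

## V. Proofs of Results

We need three lemmas about the snapshot, which are proved in the Appendix. Let $\mathcal R=\{\max_{|u|=1}x_u<1/2\}$. This event has positive probability.

**Lemma 1.** *For either querying type, the limit $P(K)$ exists, and*
$$\mathbb E[\mathbf 1_{\mathcal R}\,\mathcal E_K(w)]\le P(K)\le C\,\|\mathcal E_K(w)\|_2 .$$

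**Lemma 2.** *For all real $k,\gamma\ge1$, we have $\|Z_\gamma\|_k\le Ck(k+\gamma)e^{a\gamma}$.*

**Lemma 3.** *Let $\nu_\gamma=\sqrt{\alpha/(2a)}\,e^{2a\gamma}$. As $\gamma\to\infty$:*

*(i) for each fixed $y$, $M(a\gamma^2+y\gamma)/\nu_\gamma\to e^y$ in probability;*

*(ii) $\|M(a\gamma^2+y\gamma)\|_{10\gamma}\le\big(e^y+o(1)\,e^{y/2}\big)\nu_\gamma$, where the $o(1)$ is uniform in $y\le1$.*

### A. Proof of Proposition 1

The non-candidates contribute at most the first term. For the rest, let $\mathbb E_0$ denote expectation when every node answers as a non-source. Under this law the $\Lambda_v$ are independent, and $\mathbb E_0\Lambda_v^\theta=e^{-r_vJ(\theta)}$. When the source is $v$, the answers have density $\Lambda_v$ with respect to this law.

Put $V_v=e^{\tau-2a\gamma}w(v)\Lambda_v$. The contribution of the candidates to the weighted error is then
$$e^{2a\gamma-\tau}\,\mathbb E_0\Big[\sum_vV_v-\max_vV_v\Big].\tag{5}$$
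Since $r_v>\gamma f((\tau-A(v))/\gamma)$, there is $\theta_v\in[1/2,1)$ with
$$r_vJ(\theta_v)\ge\theta_v(\tau-A(v))+2a\gamma(1-\theta_v).$$
Equivalently, $\mathbb E_0V_v^{\theta_v}\le e^{-2a\gamma}$.

If $u$ is the returned candidate, every other candidate $v$ satisfies $V_v\le\sqrt{V_uV_v}$. Therefore
$$\begin{aligned}\sum_vV_v-\max_vV_v&\le\sum_vV_v\mathbf 1\{V_v\le1\}+\sum_{u\ne v}\sqrt{V_uV_v}\,\mathbf 1\{V_u,V_v>1\}\\&\le\sum_vV_v^{\theta_v}+\sum_{u\ne v}V_u^{\theta_u}V_v^{\theta_v}.\end{aligned}$$
By independence, the expectation is at most $M(\tau)e^{-2a\gamma}+M(\tau)^2e^{-4a\gamma}$. Substituting into (5) completes the proof. ∎

### B. Proof of Theorem 1

Set $\gamma=1+\sqrt{1+L/a}$, so that $\delta=e^{2a\gamma-a\gamma^2}$. Then $\gamma\sim\sqrt{L/a}$ and $2a\gamma=2a+2\sqrt{aL}+o(1)$. The theorem is thus equivalent to
$$K_S(\delta)\sim\kappa\gamma\nu_\gamma .$$
Fix $\varepsilon\in(0,1)$ and let $\gamma$ be large.

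***Sufficiency.*** Let $K=\lceil e^{2\varepsilon}\kappa\gamma\nu_\gamma\rceil$, and let $Q(\tau)$ be the number of questions asked by WB-Q$(\gamma,\tau)$. Let $\mu$ be the measure on $[0,\infty)$ with $\mu([0,\ell])=f(\ell)$. Then
$$Q(\tau)\le M(\tau)+\gamma\int M(\tau-\ell\gamma)\,\mu(d\ell).$$
Moreover $\int e^{-\ell}\mu(d\ell)=\kappa$, and $\int e^{-\ell/2}\mu(d\ell)<\infty$ by (4).

For integers $j\ge0$, put $y_j=(1-j)\varepsilon$ and $\tau_j=a\gamma^2+y_j\gamma$. Minkowski's inequality and Lemma 3(ii) give, uniformly in $j$,
$$\|Q(\tau_j)\|_{10\gamma}\le\big(\kappa e^{y_j}+o(1)e^{y_j/2}\big)\gamma\nu_\gamma\le e^{\varepsilon+y_j/2}\kappa\gamma\nu_\gamma\le e^{-(j+1)\varepsilon/2}K.$$

Let $j^*$ be the least $j$ with $Q(\tau_j)\le K$. It exists because $Q(\tau)=0$ for $\tau<0$. By Markov's inequality, $\mathbb P[j^*>j]\le e^{-5\varepsilon\gamma(j+1)}$. Hence $\mathbb E\,e^{4\varepsilon\gamma j^*}\le2$.

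Run WB-Q$(\gamma,\tau_{j^*})$, which respects the budget. Put $\bar Z=e^{-a\gamma}Z_\gamma$. Since $\tau_{j^*}/\gamma\le a\gamma+1$, Proposition 1 and (2) give
$$\mathcal E_K(w)\le Ce^{2a\gamma-\tau_{j^*}}(\bar Z+\bar Z^2)=C\delta\,e^{(j^*-1)\varepsilon\gamma}(\bar Z+\bar Z^2).$$
Lemma 2 gives $\|\bar Z\|_8\le C\gamma$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$P_S(K)\le C\gamma^2e^{-\varepsilon\gamma}\delta<\delta .$$

***Necessity.*** We use one more lemma, also proved in the Appendix.

**Lemma 4.** *Suppose the source is uniform among $n\ge2$ nodes, each asked the identity question $r$ times. As $r\to\infty$, uniformly in $n$, the optimal error probability $P_e(n,r)$ satisfies*
$$-\log P_e(n,r)\le\max_{1/2\le\theta\le1}\frac{rJ(\theta)-(1-\theta)\log n}{\theta}+o(r).$$

Let $K\le(1-\varepsilon)\kappa\gamma\nu_\gamma$. Approximating the integral in (3), choose $\zeta\in(0,1)$ and an integer $i_0$ such that
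$$\sum_{i=1}^{i_0}(1-\zeta)f(i\zeta)\big(e^{-i\zeta}-e^{-(i+1)\zeta}\big)>(1-\varepsilon/2)\kappa.$$
Choose $c>0$ with $c\sum_{i\le i_0}f(i\zeta)<\varepsilon\kappa/4$. Define the disjoint classes
$$S_i=\{v:a\gamma^2-(i+1)\zeta\gamma<A(v)\le a\gamma^2-i\zeta\gamma\},\qquad1\le i\le i_0 .$$
By Lemma 3(i), on an event of probability tending to one,
$$|S_i|=\big(e^{-i\zeta}-e^{-(i+1)\zeta}+o(1)\big)\nu_\gamma\quad\text{for all }i\le i_0.$$

Work on this event, and take any allocation $(r_v)$ within the budget. Some class $S_i$ contains $n=\lceil c\nu_\gamma\rceil$ nodes with $r_v\le(1-\zeta)\gamma f(i\zeta)$. Indeed, otherwise
$$\sum_vr_v\ge\sum_i(1-\zeta)\gamma f(i\zeta)(|S_i|-c\nu_\gamma)\ge\big(1-\tfrac34\varepsilon-o(1)\big)\kappa\gamma\nu_\gamma>K.$$

Write $\ell=i\zeta$ and $r=\lfloor(1-\zeta)\gamma f(\ell)\rfloor$. Lower the weights of these $n$ nodes to $e^{-a\gamma^2+\ell\gamma}$, and lower all other weights to zero. Raise the repetition counts of these nodes to $r$. None of these changes increases the optimal weighted error, and the answers of the other nodes now carry no information. The weighted error is therefore at least
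$$e^{-a\gamma^2+\ell\gamma}\,n\,P_e(n,r).$$

By (3), for all $\theta\in[1/2,1]$,
$$rJ(\theta)\le(1-\zeta)\gamma\big(\theta\ell+2a(1-\theta)\big).$$
Also $\log n=2a\gamma+O(1)$, and $r=\Theta(\gamma)$ by (4). Lemma 4 gives $-\log P_e(n,r)\le(1-\zeta)\ell\gamma+o(\gamma)$. Since $\ell\ge\zeta$, we obtain
$$\mathcal E_K(w)\ge\delta\,e^{\zeta^2\gamma-o(\gamma)}$$
with probability tending to one. As $\mathbb P[\mathcal R]>0$, Lemma 1 yields $P_S(K)>\delta$. Letting $\varepsilon\to0$ completes the proof. ∎

### C. Proof of Proposition 2

The weighted error is at most the sum of the final values of $\sum_v\omega(v)$ over all transcripts without a "yes". Consider the potential
$$\Phi(\omega)=\Big(\sum_v\omega(v)^{1/\gamma}\Big)^\gamma\ge\sum_v\omega(v),$$
whose initial value is $(Z_\gamma)^\gamma$. It suffices to show that one round multiplies $\Phi$, summed over the direction answers, by at most $\sqrt2e^{-rB}$.

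Let $\mu_i$ be the fraction of $\sum_v\omega(v)^{1/\gamma}$ in the $i$-th branch at the queriee, at the start of the round. Let $W_i(y)$ be the probability of the answer sequence $y\in\{1,\dots,d\}^r$ when the source lies in that branch. The multiplier is
$$F(\mu)=\sum_y\Big(\sum_i\mu_iW_i(y)^{1/\gamma}\Big)^\gamma .$$

The function $F$ is convex, symmetric and nondecreasing. The vector $\mu$ lies in the polytope $\{0\le\mu_i\le1/2,\ \sum_i\mu_i\le1\}$. Each extreme point of this polytope has at most two nonzero entries, and they equal $1/2$. With $X(y)=\log(W_1(y)/W_2(y))$, we get
$$\begin{aligned}F(\mu)\le F(\tfrac12,\tfrac12,0,\dots,0)&=\sum_y\sqrt{W_1(y)W_2(y)}\,\cosh^\gamma\Big(\frac{X(y)}{2\gamma}\Big)\\&\le e^{-rB}\,\mathbb E_*e^{X^2/(8\gamma)}.\end{aligned}$$
Here $\mathbb E_*$ refers to the product law $e^{rB}\sqrt{W_1W_2}$, and we used $\cosh z\le e^{z^2/2}$.

Under this law, $X$ is a sum of $r$ independent symmetric variables bounded by $\Gamma$. For an independent standard normal variable $\mathcal N$,
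$$\mathbb E_*e^{X^2/(8\gamma)}=\mathbb E\,e^{\mathcal NX/(2\sqrt\gamma)}\le\mathbb E\,e^{\mathcal N^2r\Gamma^2/(8\gamma)}=\mathbb E\,e^{\mathcal N^2/4}=\sqrt2 .$$
This completes the proof. ∎

### D. Proof of Theorem 2

***Sufficiency.*** Take $r=\lceil K^{1/3}\rceil$, so that $\gamma=\Theta(K^{1/3})$. The first factor in Proposition 2 is $e^{-BK+O(K^{2/3})}$. By Lemma 2,
$$\|(Z_\gamma)^\gamma\|_2=\|Z_\gamma\|_{2\gamma}^{\gamma}\le(C\gamma^2e^{a\gamma})^\gamma=e^{O(K^{2/3})}.$$
Lemma 1 now gives $P_I(K)\le e^{-BK+O(K^{2/3})}$.

***Necessity.*** Let $K$ be large, $k=\lceil K^{1/3}\rceil$ and $h=\lceil2\log_2K\rceil$. Fix a downward path $u_1,\dots,u_k$ with $|u_j|=j$. For each $j$, choose a child of $u_j$ off the path, and choose a set $S_j$ of $K^2$ nodes lying $h$ generations below that child. Put $S=\bigcup_jS_j$.

*Step 1: weights on $S$.* Every $v\in S$ has depth at most $\Delta=k+h+1$. Below the first level, the ratios $x_{u'}/x_u$ are Beta$(\alpha,1)$, and their moment of order $-\alpha/2$ equals $2$. The corresponding moment at the first level is finite. Thus $\mathbb E\,x_v^{-\alpha/2}\le C2^\Delta$, and
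$$\mathbb P[\log(1/x_v)>4\Delta/\alpha]\le Ce^{-\Delta}.$$
Since $A(v)\le\Delta\log(1/x_v)$ and $|S|=kK^2$, a union bound shows that, with probability tending to one,
$$\min_{v\in S}w(v)\ge e^{-4\Delta^2/\alpha}.\tag{6}$$

*Step 2: splits of $S$.* At any node $u$, two branches together contain all but at most one of the sets $S_j$. If $u$ is on the path, take the branches along the path. Otherwise the branch containing the path suffices.

Let $\mu_y$ be the fraction of $S$ in the $y$-th branch at $u$. Applying the arithmetic–geometric mean inequality to those two branches gives
$$\sum_{y=1}^db\,e^{\Gamma\mu_y}\ge b\big(2e^{\Gamma(1-1/k)/2}+d-2\big)\ge\vartheta:=e^{-B-\Gamma/(2k)}.\tag{7}$$

*Step 3: transcripts.* Fix a deterministic strategy, and consider its complete transcripts $\sigma$ in which every identity answer is "no". For $v\in S$, let $U_\sigma(v)$ be a product with one factor for each direction answer in $\sigma$. The factor is $q$ if the designated branch contains $v$, and $b$ otherwise. Let $\bar U_\sigma$ be the geometric mean of $U_\sigma(v)$ over $v\in S$.

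An identity answer leaves this geometric mean unchanged. A direction answer $y$ multiplies it by $be^{\Gamma\mu_y}$. Since $\vartheta\le1$, induction over the decision tree using (7) gives
$$\sum_\sigma\bar U_\sigma\ge\vartheta^K.$$

Let $S_\sigma$ consist of the nodes of $S$ that are neither questioned nor returned in $\sigma$. At most $K+1$ nodes are excluded, so $|S|/|S_\sigma|\le1+1/K$. If the source is $v\in S_\sigma$, then $\sigma$ occurs with probability $U_\sigma(v)$ and ends in an error. Since $b^K\le U_\sigma\le1$,
$$\sum_{v\in S_\sigma}U_\sigma(v)\ge\Big(\prod_{v\in S_\sigma}U_\sigma(v)\Big)^{1/|S_\sigma|}\ge\bar U_\sigma^{\,|S|/|S_\sigma|}\ge b\,\bar U_\sigma .$$
Summing over $\sigma$ gives $\sum_{v\in S}\mathrm{err}(v)\ge b\,\vartheta^K$ for every strategy. By (6) and Lemma 1,
$$P_I(K)\ge\tfrac12\,\mathbb P[\mathcal R]\;b\,e^{-4\Delta^2/\alpha}\,\vartheta^K=e^{-BK-O(K^{2/3})}.$$
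Inverting the two estimates gives the formula for $K_I(\delta)$. ∎

## VI. Conclusion

We have determined the optimal budgets for both querying types of [1], up to a factor $1+o(1)$ as the target error tends to zero. The batch constant comes from a one-dimensional allocation problem, and the interactive constant is the reciprocal of a Bhattacharyya distance. We have not determined the second-order term of the interactive budget, or its leading constant when identity answers are also untruthful.

## Appendix

Let $(\beta_1,\dots,\beta_{d-1})$ be Dirichlet$(\alpha,\dots,\alpha)$. Each $\beta_i$ is Beta$(\alpha,1)$, so
$$m(\theta):=\mathbb E\sum_i\beta_i^\theta=\frac{d-1}{1+(d-2)\theta},\qquad m(1)=1,\qquad m(2)\le\tfrac23 .$$
The subtree at a non-root node $u$, with its proportions divided by $x_u$, is a copy of a tree $G'$ whose root also has $d-1$ children. We write $A'$, $M'$ and $Z'_\gamma$ for the corresponding quantities on $G'$.

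Put $H=\sum_{n\ge1}\max_{|u|=n}x_u$. For $k\ge2$ we have $\mathbb E\sum_{|u|=n}x_u^k\le m(k)^{n-1}$ and $m(k)\le2/(k+1)$. Hence, on $G$ and on $G'$,
$$\|H\|_k\le\frac1{1-m(k)^{1/k}}\le\frac{Ck}{\log k}.\tag{8}$$
Expanding the exponential shows that $\mathbb E\,e^{4H}<\infty$.

### A. Proof of Lemma 1

Let $\pi$ be the posterior given $G_N$. Put $w_N=\pi/\pi(v_{RC})\le1$, extended by zero outside $G_N$. Questions to uninfected nodes carry no information, so allowing them changes nothing. The optimal error probability is therefore
$$\mathbb E\,\mathcal E_K(\pi)=\mathbb E[\pi(v_{RC})\,\mathcal E_K(w_N)]=\mathbb E[\mathbf 1\{v_1=v_{RC}\}\,\mathcal E_K(w_N)].$$
By (1), for each $v$, almost surely
$$\mathbf 1\{v_1=v_{RC}\}\,w_N(v)\to\mathbf 1_{\mathcal R}\,w^*(v),\qquad w^*(v)=\prod_{u\in(v_1,v]}\frac{x_u}{1-x_u}.$$

To control distant nodes, note that
$$\mathbb E\Big[\mathbf 1\{v_1=v_{RC}\}\sum_{|v|\ge h}w_N(v)\Big]=\mathbb P[\operatorname{dist}(v_1,v_{RC})\ge h].$$
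The last event forces $x_u^N\ge1/2$ for some $u$ of depth $h$. The upper limit of its probability is thus at most $4m(2)^{h-1}$. By Fatou's lemma, the same tail bound holds for $\mathbf 1_{\mathcal R}w^*$.

Bounded convergence on the nodes of depth less than $h$ now gives convergence in expected $\ell^1$ norm. Since $\mathcal E_K$ is Lipschitz,
$$P(K)=\mathbb E[\mathbf 1_{\mathcal R}\,\mathcal E_K(w^*)].$$
On $\mathcal R$ we have $w\le w^*\le e^{2H}w$, because $-\log(1-x)\le2x$ for $0\le x\le1/2$. Monotonicity, homogeneity and the Cauchy–Schwarz inequality complete the proof. ∎

### B. Proof of Lemma 2

On $G'$, let $Y_n=\sum_{|v|=n}e^{-A'(v)/\gamma}$ and $z_n=\mathbb EY_n$. Decomposing at the root gives
$$Y_0=1,\qquad Y_n=\sum_i\beta_i^{n/\gamma}\,Y_{n-1}^{(i)},\qquad z_n=\prod_{j=1}^nm(j/\gamma),\tag{9}$$
where the $Y^{(i)}_{n-1}$ are independent copies of $Y_{n-1}$, independent of $(\beta_i)$.

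The function $\log m$ is decreasing and vanishes at $1$. Its derivative is at most $-1/3$ on $[0,2]$, and $\int_0^1\log m=a$. Hence
$$z_n\le\exp\Big(\gamma\int_0^{n/\gamma}\log m\Big)\le\exp\Big(a\gamma-\frac{(n-\gamma)^2}{6\gamma}\Big)\qquad(n\le2\gamma).\tag{10}$$
For $n>2\gamma$ we have $z_n\le\frac23z_{n-1}$.

*Depths $n\le\gamma$.* We show by induction that
$$\mathbb E\,e^{\lambda Y_n/z_n}\le e^{\lambda+2d^2\lambda^2}\qquad\text{for }0\le\lambda\le1/(2d^2).$$
This is clear for $n=0$. For $n\ge1$, put $\theta=n/\gamma\le1$ and $T_i=\beta_i^\theta/m(\theta)\le1$. Then $\mathbb E\sum_iT_i=1$. Also $\mathbb E\sum_iT_i^2=m(2\theta)/m(\theta)^2\le2/3$, since this ratio increases with $\theta$.

By (9) and the induction hypothesis,
$$\mathbb E\,e^{\lambda Y_n/z_n}\le\mathbb E\exp\Big(\lambda\sum_iT_i+2d^2\lambda^2\sum_iT_i^2\Big).$$
The exponent lies in $[0,2d\lambda]$ and has mean at most $\lambda+\frac43d^2\lambda^2$. Hoeffding's lemma adds at most $\frac12d^2\lambda^2$, which closes the induction. Consequently,
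$$\|Y_n\|_k\le Ck\,z_n\qquad(n\le\gamma,\ k\ge1).\tag{11}$$

*Depths $n>\gamma$.* Minkowski's inequality, applied conditionally on $(\beta_i)$, gives
$$\|Y_n\|_k\le\Big\|\sum_i\beta_i^{n/\gamma}\Big\|_k\,\|Y_{n-1}\|_k .$$
The sum inside the norm is at most $1$. For $n\ge2\gamma$ its mean is at most $2/3$, so its norm is at most $(2/3)^{1/k}$.

Summing over $n$ gives $\|Z'_\gamma\|_k\le Ck(k+\gamma)e^{a\gamma}$. Finally, $Z_\gamma$ is at most one plus the sum of $d$ copies of $Z'_\gamma$. ∎

### C. Proof of Lemma 3

*Step 1: the mean on $G'$.* For $s>0$, put $c=\alpha/s$ and $\lambda=(d-1)c$. By (9) with $\gamma=1/s$ and the beta integral,
$$s\int_0^\infty e^{-st}\,\mathbb EM'(t)\,dt=\sum_{n\ge0}\frac{\lambda^n}{(c+1)\cdots(c+n)}=1+\lambda\int_0^1e^{\varphi(u)/s}\,du,$$
where $\varphi(u)=\alpha\big((d-1)u+\log(1-u)\big)$.

The function
$$g(y,t)=\sum_{j\ge0}\frac{y^jt^{j+1}}{j!\,(j+1)!}$$
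has Laplace transform $s^{-2}e^{y/s}$ in $t$. For $y>0$ it equals $\sqrt{t/y}\,I_1(2\sqrt{yt})$, where $I_1$ is the modified Bessel function. For $y\le0$, the Bessel bound $|J_1(z)|\le|z|/2$ gives $|g(y,t)|\le t$. Fubini's theorem and uniqueness of Laplace transforms yield
$$\mathbb EM'(t)=1+(d-1)\alpha\int_0^1g(\varphi(u),t)\,du .$$

The function $\varphi$ has its unique maximum $a$ at $u=(d-2)/(d-1)$, where $\varphi''=-\alpha(d-1)^2$. Since $I_1(z)\sim e^z/\sqrt{2\pi z}$, Laplace's method gives
$$\mathbb EM'(a\gamma^2)\sim(d-1)\alpha\cdot\frac{\gamma\,e^{2a\gamma}}{\sqrt{4\pi a\gamma}}\cdot\frac1{d-1}\sqrt{\frac{2\pi}{\alpha\gamma}}=\nu_\gamma.\tag{12}$$
We also record the effect of a shift. Uniformly for $|y|\le\log^2\gamma$,
$$a\gamma^2+y\gamma=a\tilde\gamma^2\quad\text{implies}\quad\tilde\gamma\sim\gamma\ \text{ and }\ \nu_{\tilde\gamma}\sim e^y\nu_\gamma.\tag{13}$$

*Step 2: a high moment.* Put $t=a\gamma^2$ and $k=11\gamma$. We prove that
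$$\|M(t)\|_k\le(1+o(1))\,\nu_\gamma.\tag{14}$$
The same argument applies to $M'(t)$.

Let $\eta=\gamma^{-6}$, $n_\pm=\gamma\pm\gamma^{2/3}$ and $I=\{u:x_u>\eta\}$. Each level contains at most $1/\eta$ nodes of $I$, and at most $H/\eta$ positive levels meet $I$. Thus $|I|\le1+H\eta^{-2}$.

Let $\partial I$ be the set of nodes outside $I$ whose parent is in $I$. Then $\sum_{u\in\partial I}x_u=1$. Condition on $I$ and on the Dirichlet vectors at its nodes. For a fixed finite set $I_0$, the event $\{I=I_0\}$ depends only on the vectors at nodes of $I_0$. So the normalized subtrees at the nodes $u\in\partial I$ are conditionally independent copies of $G'$. Denote their quantities by $M'_u$ and $Y_{n,u}$.

Put $\bar x_u=\max(x_u,\eta^3)\le\eta$. A node $v$ lying $n$ generations below $u\in\partial I$ satisfies $A(v)\ge n\log(1/\bar x_u)+A'(v)$. Treating $n>n_-$ and $n\le n_-$ separately, we get $M(t)\le|I|+\sum_{u\in\partial I}\xi_u$, where
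$$\xi_u=M'_u\big(t-n_-\log(1/\bar x_u)\big)+e^{a\gamma}\sum_{n\le n_-}Y_{n,u}.$$

By (10) and (11), the second term has $k$-norm at most $C\gamma^2e^{-\gamma^{1/3}/6}\nu_\gamma=o(\eta^3\nu_\gamma)$. For the first term, $\log(1/\bar x_u)\le18\log\gamma$ implies
$$n_-\log(1/\bar x_u)=\gamma\big(\log(1/\bar x_u)+o(1)\big).$$
Use (12) and (13) for its mean. Use (2) and the bound on $Z'_\gamma$ from the proof of Lemma 2 for its norm. Conditionally, and uniformly in $u$,
$$\mathbb E\xi_u\le(1+o(1))\,\bar x_u\nu_\gamma,\qquad\|\xi_u\|_k\le C\gamma^2\bar x_u\nu_\gamma .$$

Let $X=\sum_u\bar x_u\ge1$, so that $\sum_u\bar x_u^2\le\eta X^2$. Symmetrization and Khintchine's inequality give, still conditionally,
$$\Big\|\sum_u(\xi_u-\mathbb E\xi_u)\Big\|_k\le2\sqrt k\,\Big(\sum_u\|\xi_u\|_k^2\Big)^{1/2}\le C\gamma^{5/2}\eta^{1/2}X\nu_\gamma=o(1)\,X\nu_\gamma .$$
The conditional $k$-norm of $M(t)$ is therefore at most $|I|+(1+o(1))X\nu_\gamma$.

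By (8), the $k$-norm of $|I|$ is bounded by a polynomial in $\gamma$. Since $X\le1+d|I|\eta^3$, (8) also gives $\|X\|_k\le1+Ck\eta=1+o(1)$. This proves (14).

*Step 3: proof of (ii).* For $-\log^2\gamma\le y\le1$, combine (13) and (14). For $y<-\log^2\gamma$, (2) and Lemma 2 bound the norm by $C\gamma^2e^y\nu_\gamma=o(1)\,e^{y/2}\nu_\gamma$.

*Step 4: proof of (i).* By (12) and (14) on $G'$, the ratio $M'(a\gamma^2)/\nu_\gamma$ has mean tending to one and variance tending to zero. On $G$, a node $v$ lying $n$ generations below a child $u$ of the root has $A(v)=(n+1)\log(1/x_u)+A'(v)$. Hence
$$M(t)\ge\sum_{|u|=1}\Big[M'_u\big(t-(n_++1)\log(1/x_u)\big)-e^{a\gamma}\sum_{n>n_+}Y_{n,u}\Big].$$
The subtracted terms have mean $o(\nu_\gamma)$, by (10) and the geometric decay beyond $2\gamma$.

Condition on the first level and use (13). The right side, divided by $\nu_\gamma$, tends in probability to $\sum_{|u|=1}x_u=1$. Since $\mathbb EM(t)\le(1+o(1))\nu_\gamma$ by (14), it follows that $M(t)/\nu_\gamma\to1$ in probability. The statement for any fixed $y$ follows from (13). ∎

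### D. Proof of Lemma 4

An optimal rule returns a node with the most "yes" answers and breaks ties uniformly. It errs with probability at least $1/2$ when the source and another node give the same number of "yes" answers.

Let $D(x\|p)$ be the binary relative entropy. For $x\in\{0,1/r,\dots,1\}$, we have the standard bound
$$\mathbb P[\mathrm{Bin}(r,p)=rx]\ge\frac{e^{-rD(x\|p)}}{r+1}.$$
Also $1-(1-z)^{n-1}\ge\frac14\min(1,nz)$ for $z\in[0,1]$. Considering the event that the source and some other node both say "yes" exactly $rx$ times, we obtain
$$-\log P_e(n,r)\le rD(x\|p)+\big(rD(x\|1-p)-\log n\big)_++O(\log(r+2)).$$
By uniform continuity, we may minimize over all $x\in[0,1]$ at a cost of $o(r)$, uniformly in $n$.

Write $z_+=\max_{0\le\lambda\le1}\lambda z$. The resulting expression is convex in $x$ and affine in $\lambda$, so the minimum and the maximum can be exchanged. Finally, put $\theta=1/(1+\lambda)$ and use
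$$\min_x\big[\theta D(x\|p)+(1-\theta)D(x\|1-p)\big]=J(\theta).$$
This gives the stated bound. ∎
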